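\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\numberwithin{equation}{section}

\begin{document}

\title{On the Rate of Escape of the Infinite Server Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the lower envelope of the maximum dater sequence $(X_n)$ of the infinite server queue. The pairs of service and inter-arrival times are assumed independent and identically distributed, with no condition on their joint law. For every non-decreasing boundary $(b_n)$, the probability that the queue, started empty, satisfies $X_n\le b_n$ for some $n\ge N$ is within a factor of $35$ of
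\[
\min\Big(1,\ \sum_{n\ge N}\frac{\PP(X_n\le b_n)}{\sum_{j=0}^n\PP(X_j\le b_n)}\Big).
\]
This yields an exact zero-one test for the event that $X_n\le b_n$ infinitely often. Constant boundaries give the recurrence and transience criteria of Foss and Glynn, and the degenerate case of simultaneous arrivals gives Klass's criterion for partial maxima. When service and inter-arrival times are independent and satisfy one of three tail conditions, we express the test through their marginal distributions. Two of these conditions require a smooth service time tail, and they include transient queues in which both means are infinite.
\end{abstract}

Keywords: Infinite server queue, maximum dater, rate of escape, integral test, infinite mean distributions

\section{Introduction}

No customer waits in an infinite server queue, yet the queue can be unstable: if service times are heavy-tailed enough, the customers present need longer and longer to leave. This effect is measured by the {\it maximum dater} $X_n$, the largest residual service time just after the $n$'th arrival. If $s_n$ is the service time of customer $n$ and $t_n$ is the time between arrivals $n-1$ and $n$, then
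\begin{equation}\label{rec}
X_n=\max(X_{n-1}-t_n,\ s_n),\qquad n\ge1 .
\end{equation}

S.~Foss and P.W.~Glynn (2025) classified the Markov chain $X=(X_n:n\ge0)$ for the $GI/GI/\infty$ queue. Let $F$ be the service time distribution function, and put $T_n=t_1+\cdots+t_n$ and
\[
p_n(b)=\E\prod_{i=0}^{n-1}F(b+T_i),
\]
which is $\PP(X_n\le b)$ when $X_0=0$. Parts a) and b) of their Theorem 2 decide between transience and Harris recurrence according to the convergence of $\sum_n p_n(b)$. In their Remark 3 they ask for criteria in terms of the marginal distributions. Such criteria were known in several cases. Deterministic arrivals are treated in H.~Kesten's appendix to J.~Lamperti (1970). M.P.W.~Zerner (2018) allows bounded inter-arrival times under a regularity condition on $F$. For Poisson arrivals, see Theorem 2.5 of C.~Foucart and L.~Yuan (2023) and, for the number in system, S.~Popov (2025). G.~Alsmeyer, D.~Buraczewski and A.~Iksanov (2017) give sufficient conditions for a related affine recursion. All these criteria concern returns to a {\it fixed} level, and they do not say how fast a transient queue escapes.

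In this paper the fixed level is replaced by an arbitrary non-decreasing sequence $(b_n)$. Section 2 develops two structural properties of $p_n(b)$. In Section 3 we use them to prove our main result, Theorem \ref{main}: the event $\{X_n\le b_n \text{ infinitely often}\}$ has probability one or zero according as
\begin{equation}\label{series}
\sum_{n=1}^\infty\frac{p_n(b_n)}{p_0(b_n)+\cdots+p_n(b_n)}
\end{equation}
diverges or converges. This comes from a non-asymptotic two-sided bound with absolute constants. We require only that the pairs $(s_n,t_n)$ be independent and identically distributed (iid) and, for the zero-one law, that $t_n$ not vanish identically. In particular, $s_n$ may depend on $t_n$, no moments are needed, and the boundary need not be regular.

The closest earlier result is the theorem of M.J.~Klass (1984, 1985) on the minimal growth of iid partial maxima. It corresponds to $t_n\equiv0$, and Theorem \ref{main} contains its series form. Tests for rates of escape go back to A.~Dvoretzky and P.~Erd\H{o}s (1951), and series with the shape of \eqref{series} occur in H.~Kesten (1970) for random walks. L.~Chaumont and J.C.~Pardo (2006) obtain lower envelopes for self-similar Markov processes. For a general Markov chain, I.~Benjamini, R.~Pemantle and Y.~Peres (1995) estimate hitting probabilities by a capacity, which is the solution of a variational problem. Here no optimization remains.

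Section 4 takes up the question of marginal distributions. For independent service and inter-arrival times satisfying one of three tail conditions, Theorem \ref{marg} gives an integral test for transience and an explicit form of \eqref{series}. We do not obtain such a form for all distributions. The section closes with examples and a comparison with the single-server queue.

\section{Renewal Structure of the Maximum Dater Sequence}

Our basic assumption is:
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*]
\item\label{A1} $((s_n,t_n):n\ge1)$ is an iid sequence of pairs of non-negative random variables (rv's), distributed as $(s,t)$.
\end{enumerate}
Unless stated otherwise, $X_0=0$. For $b\ge0$ and $n\ge 0$, put
\[
p_n(b)=\PP(X_n\le b),\qquad g_n(b)=\sum_{j=0}^np_j(b),\qquad w_n(b)=\frac{p_n(b)}{g_n(b)},
\]
and let $g(b)=\lim_n g_n(b)\le\infty$. For $k>n$, set
\[
X_{n,k}=\max_{n<i\le k}[s_i-(T_k-T_i)],
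\]
with $X_{n,n}=0$. This rv is independent of the first $n$ pairs and has the law of $X_{k-n}$. Iterating \eqref{rec} gives
\begin{equation}\label{split}
X_k=\max(X_n-(T_k-T_n),\ X_{n,k}).
\end{equation}
Also, $X_{n+1}\le y$ precisely when $s_{n+1}\le y$ and $X_n\le y+t_{n+1}$. Hence $p_n=K^n1$, where $K$ is the substochastic kernel
\[
(Kf)(y)=\E[f(y+t);\,s\le y].
\]

\begin{proposition}\label{struct}
Assume \ref{A1}.
\begin{enumerate}[label=\alph*)]
\item If $k\ge n$ and $B\subset\{X_n\le b\}$ is determined by the first $n$ pairs, then $\PP(B,\,X_k\le b)=\PP(B)\,p_{k-n}(b)$.
\item $p_n(b)\ge p_1(b)^n$, and $p_n(b)$ is non-increasing and log-convex in $n$.
\item $w_n(b)$ is non-decreasing in $b$. For $j\le n$, the ratio $g_j(b)/g_n(b)$ is non-increasing in $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part a) is immediate from \eqref{split}.

For b), $K1\le1$ gives $p_{n+1}\le p_n$. Since $p_n(\cdot)$ is non-decreasing, $p_{n+1}=Kp_n\ge p_1p_n$. In particular $p_2\ge p_1^2$, and the Cauchy--Schwarz inequality yields
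\[
p_{n+1}^2=(K^np_1)^2\le (K^n1)\,K^n(p_1^2)\le p_n\,p_{n+2}.
\]

For c), let $b\le b'$. Put $\nu_0=1$ and
\[
\nu_i=\PP(X_1>b,\dots,X_i>b,\ X_i\le b'),\qquad i\ge1.
\]
Suppose that $X_j\le b$ and $k>j$. By \eqref{split}, $X_k>b$ if and only if $X_{j,k}>b$, and then $X_k=X_{j,k}$. Decomposing according to the last visit to $[0,b]$ up to time $n$, we therefore obtain
\begin{equation}\label{conv}
p_n(b')=\sum_{i=0}^n\nu_i\,p_{n-i}(b).
\end{equation}
It follows that $p_n(b')\ge p_n(b)\sum_{i\le n}\nu_i$, whereas
\[
g_n(b')=\sum_{i=0}^n\nu_i\,g_{n-i}(b)\le g_n(b)\sum_{i=0}^n\nu_i .
\]
So $w_n(b')\ge w_n(b)$. The last claim follows from $g_j/g_n=\prod_{i=j+1}^n(1-w_i)$.
\end{proof}

\begin{remark}
By a) and b), $(p_n(b):n\ge0)$ is a log-convex renewal sequence, of the type studied by T.~Kaluza (1928). Identity \eqref{conv} is a discrete instance of the factorization for nested regenerative sets in J.~Bertoin (1997).
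\end{remark}

We record three consequences of b). Since $p_n(b)$ is non-increasing in $n$,
\begin{equation}\label{conc}
g_k(b)\le\frac{k+1}{n+1}\,g_n(b),\qquad k\ge n.
\end{equation}
When $p_1(b)>0$, put $\lambda_j(b)=\log(p_j(b)/p_{j+1}(b))$. This is non-negative and non-increasing in $j$, so
\begin{equation}\label{fwd}
p_j(b)\le e^{l\lambda_j(b)}\,p_{j+l}(b),\qquad l\ge0.
\end{equation}
Likewise, $p_{j-l}(b)\ge e^{l\lambda_j(b)}p_j(b)$ for $0\le l\le j$. Summing over $l$ and using the inequality of arithmetic and geometric means, we get
\begin{equation}\label{bwd}
\frac{p_j(b)}{g_k(b)}\le\frac{e^{-j\lambda_j(b)/2}}{j+1},\qquad j\le k.
\end{equation}

\section{The Lower Envelope of the Maximum Dater Sequence}

We can now state and prove the main result. We abbreviate ``infinitely often'' to i.o.

\begin{theorem}\label{main}
Assume \ref{A1}. Let $0\le b_1\le b_2\le\cdots$, and put $\Sigma_N=\sum_{n\ge N}w_n(b_n)$.
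\begin{enumerate}[label=\alph*)]
\item For every $N\ge1$,
\[
\tfrac1{35}\min(1,\Sigma_N)\le\PP(X_n\le b_n\text{ for some }n\ge N)\le\Sigma_N .
\]
\item Suppose that $\PP(t>0)>0$ or that $\PP(s\le b_n)\to1$. Then
\[
\PP(X_n\le b_n\text{ i.o.})=\begin{cases}1,&\Sigma_1=\infty,\\ 0,&\Sigma_1<\infty.\end{cases}
\]
If $\PP(t>0)>0$, this holds for every initial state $X_0=x\in[0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it The upper bound.} Let $\tau=\inf\{n\ge N:X_n\le b_n\}$. Since the boundary is non-decreasing, part a) of Proposition \ref{struct} gives
\[
p_k(b_k)=\sum_{n=N}^k\PP(\tau=n)\,p_{k-n}(b_k),\qquad k\ge N.
\]
Consequently,
\begin{equation}\label{first}
\Sigma_N=\sum_{n\ge N}\PP(\tau=n)\sum_{j\ge0}\frac{p_j(b_{n+j})}{g_{n+j}(b_{n+j})},
\end{equation}
and it suffices to show that the inner sum is at least $1$. Fix $n$ and $L$, and put $\Gamma_j(b)=g_j(b)/g_L(b)$ for $0\le j\le L$, with $\Gamma_{-1}=0$. Each $\Gamma_j$ is non-increasing, by part c) of Proposition \ref{struct}. Hence
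\begin{align*}
\sum_{j=0}^L\frac{p_j(b_{n+j})}{g_L(b_{n+j})}
&=\sum_{j=0}^L[\Gamma_j(b_{n+j})-\Gamma_{j-1}(b_{n+j})]\\
&\ge\sum_{j=0}^L[\Gamma_j(b_{n+j})-\Gamma_{j-1}(b_{n+j-1})]=1 .
\end{align*}
By \eqref{conc}, $g_{n+j}\le g_{n+L}\le\frac{n+L+1}{L+1}g_L$ for $j\le L$. So the inner sum in \eqref{first} is at least $(L+1)/(n+L+1)$, and we let $L\to\infty$.

{\it The lower bound.} Indices $n$ with $p_1(b_n)=0$ form an initial segment and contribute neither to the probability nor to $\Sigma_N$. We may therefore assume that $p_1(b_N)>0$. Write
\begin{equation}\label{vf}
v_n=w_n(b_n),\qquad f_k(j)=\frac{p_j(b_k)}{g_k(b_k)},
\end{equation}
so that $f_k(k)=v_k$ and $\sum_{j=0}^kf_k(j)=1$. For $M\ge N$, put
\[
Z=\sum_{n=N}^M\frac{I(X_n\le b_n)}{g_n(b_n)},\qquad \Sigma=\E Z=\sum_{n=N}^Mv_n .
\]
By part a) of Proposition \ref{struct},
\begin{equation}\label{second}
\E Z^2\le2\sum_{N\le n\le k\le M}v_n\,f_k(k-n).
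\end{equation}
To a pair $(n,k)$ we attach the numbers
\[
j=k-n,\qquad \rho=\max(\lambda_n(b_n),1/n),\qquad \rho'=\lambda_j(b_k).
\]
Every pair belongs to at least one of the following four classes. We bound the contribution of each class to the sum in \eqref{second}.
\begin{enumerate}[label=(\roman*)]
\item $n\rho'\le1$. By \eqref{fwd}, $f_k(j)\le e\,v_k$. The contribution is at most $e\Sigma^2$.

\item $j\rho\le1$. Then $j\le n$, so $g_k(b_n)\le2g_n(b_n)$ by \eqref{conc}. Also $p_n(b_n)\le e\,p_k(b_n)$ by \eqref{fwd}. With part c) of Proposition \ref{struct}, this gives
\[
v_n\le2e\,w_k(b_n)\le2e\,v_k .
\]
Summing first over $n$, we find that the contribution is at most $2e\Sigma$.

\item $j\rho>1$ and $\rho'\ge\rho/4$. By \eqref{bwd}, $f_k(j)\le\rho\,e^{-j\rho/8}$. For fixed $n$, the sum of this bound over $j\ge1$ is at most $8$. The contribution is at most $8\Sigma$.

\item $n\rho'>1$ and $\rho'<\rho/4$. Then $\rho>4/n$, so that $\rho=\lambda_n(b_n)$. By \eqref{bwd}, $v_n\le e^{-2n\rho'}/n$, and by \eqref{fwd}, $f_k(j)\le e^{n\rho'}v_k$. Hence
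\[
v_nf_k(j)\le v_k\,e^{-n\rho'}/n .
\]
Fix $k$, and let $n_0$ be the least $n$ for which $(n,k)$ is in this class. For $n\ge n_0$, we have $\lambda_{k-n}(b_k)\ge\lambda_{k-n_0}(b_k)>1/n_0$. The sum over $n$ is thus at most $v_k\sum_{n\ge1}e^{-n/n_0}/n_0\le v_k$. The contribution is at most $\Sigma$.
\end{enumerate}
Altogether, $\E Z^2\le2e\Sigma^2+(4e+18)\Sigma\le6\Sigma^2+29\Sigma$. Therefore
\[
\PP(Z>0)\ge\frac{(\E Z)^2}{\E Z^2}\ge\frac{\Sigma}{6\Sigma+29}\ge\frac{\min(1,\Sigma)}{35}.
\]
Letting $M\to\infty$ completes the proof of a).

For b), part a) shows that $\PP(X_n\le b_n\text{ i.o.})$ is $0$ if $\Sigma_1<\infty$ and is at least $1/35$ otherwise. Under either hypothesis, for each fixed $n$ we have a.s.\ that $X_n-(T_k-T_n)\le b_k$ for all large $k$. By \eqref{split}, the event $\{X_k\le b_k\text{ i.o.}\}$ then agrees a.s.\ with $\{X_{n,k}\le b_k\text{ i.o.}\}$, which is independent of the first $n$ pairs. So its probability is $0$ or $1$. If $\PP(t>0)>0$, then $T_k\to\infty$ a.s., and the chains started from $x$ and from $0$ coincide once $T_k\ge x$.
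\end{proof}

Call $X$ {\it transient} if $g(y)<\infty$ for all $y$; in that case $X_n\to\infty$ a.s. Constant boundaries give parts a) and b) of Theorem 2 in Foss and Glynn (2025), now with dependence allowed within a pair.

\begin{corollary}\label{class}
Assume \ref{A1}, and let $b$ satisfy $\PP(s\le b,\,t>0)>0$. Then $X$ is Harris recurrent if $g(b)=\infty$, and transient if $g(b)<\infty$.
\end{corollary}

\begin{proof}
Choose $\delta>0$ with $\pi=\PP(s\le b,\,t\ge\delta)>0$. Since $p_{n+r}(b)\ge\pi^rp_n(b+r\delta)$, finiteness of $g(b)$ implies transience.

If $g(b)=\infty$, the identity $1/g_n=\prod_{i=1}^n(1-w_i)$ and the bound $w_i\le1/(i+1)$ show that $\sum_nw_n(b)=\infty$. By Theorem \ref{main}, $[0,b]$ is visited i.o.\ from every initial state. If $r\ge1$ and $r\delta\ge b$, the event $\{T_r\ge b\}$ has positive probability, and on it $X_r=X_{0,r}$ for all $X_0\le b$. Thus $[0,b]$ is a small set, and $X$ is Harris recurrent.
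\end{proof}

We add nothing on positive recurrence, for which see part c) of the same theorem and Theorem 2.1 of C.M.~Goldie and R.A.~Maller (2000).

\begin{example}
If $t\equiv r$, then $p_n(b)=\prod_{i=0}^{n-1}F(b+ri)$, so Theorem \ref{main} is explicit for every service time distribution. For $r=0$, $X_n$ is the maximum of $n$ iid rv's. Write $\bar F=1-F$. If $\bar F(b_n)\to0$ and $F(b_n)^n\to0$, then $w_n(b_n)\sim\bar F(b_n)F(b_n)^n$. The terms with $\bar F(b_n)>n^{-1/2}$ have a finite sum, so the test is equivalent to the divergence of
\[
\sum_n\bar F(b_n)\exp(-n\bar F(b_n)).
\]
This is the criterion of Klass (1985).
\end{example}

\begin{remark}
The constant $1$ in the upper bound is best possible: for $t\equiv0$ and $b_n\equiv b$ with $0<F(b)<1$, the ratio of the two sides tends to $1$ as $N\to\infty$. Monotonicity of the boundary cannot be dropped. Indeed, let $s>0$, and let $b_n=0$ except at powers of $2$, where $b_n$ is so large that $p_n(b_n)\ge1-1/n$. Then $X_n\le b_n$ i.o.\ a.s., although $\Sigma_1\le\sum_{k\ge0}2^{-k}$.
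\end{remark}

\section{Criteria in Terms of the Marginal Distributions}

We now turn to the $GI/GI/\infty$ queue, and assume throughout this section:
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*,start=2]
\item\label{A2} \ref{A1} holds, $s$ and $t$ are independent, and $t>0$ a.s.
\end{enumerate}
Write $x\wedge y=\min(x,y)$, and put
\[
m(x)=\E(t\wedge x),\qquad a(x)=\frac{\bar F(x)}{m(x)},\qquad A(x)=\int_1^xa(v)\,dv .
\]
The function $m$ is concave and non-decreasing, $m(x)/x$ is non-increasing, and $m'(x)\le m(x)/x$ a.e. Our criteria involve
\[
h(y)=\int_y^\infty e^{A(y)-A(x)}\frac{dx}{m(x)}\quad(y\ge1),\qquad J=\E\,h(1+t).
\]
We call $\bar F$ {\it smooth} if, on some half-line, it is positive and twice continuously differentiable, with
\begin{equation}\label{smooth}
x|\bar F'(x)|+x^2|\bar F''(x)|\le\gamma\bar F(x)
\end{equation}
for a constant $\gamma$. We will need one of the following conditions as $x\to\infty$.
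\begin{enumerate}[label=\textbf{R\arabic*.},ref=R\arabic*]
\item\label{R1} $x\bar F(x)=O(m(x))$.
\item\label{R2} $\bar F$ is smooth, $\liminf x\bar F(x)/m(x)>1$, and $x^\theta\bar F(x)$ is eventually non-decreasing for some $\theta\in(0,2)$.
\item\label{R3} $\bar F$ is smooth and $\E(t\wedge x)^2=O(x^2\,\PP(t>x))$.
\end{enumerate}
Condition \ref{R1} imposes no regularity on either law. The requirement on $t$ in \ref{R3} holds whenever $\PP(t>x)$ is regularly varying with index greater than $-2$.

Recall that $p_n(y)=\E\prod_{i<n}F(y+T_i)$. The idea is to replace the walk $y+T_i$ by a deterministic motion with speed $m$. For $y\ge1$ and real $l\ge0$, define $z_l(y)$ by $\int_y^{z_l(y)}dx/m(x)=l$, and put
\[
u_l(y)=e^{A(y)-A(z_l(y))}=\exp\Big(-\int_0^l\bar F(z_r(y))\,dr\Big),\qquad h_n(y)=\sum_{l=0}^nu_l(y).
\]
The function $u_l(y)$ is non-increasing in $l$ and non-decreasing in $y$, and $h(y)=\int_0^\infty u_l(y)\,dl$. Since $p_n(y)\ge F(y)^n$ and $u_l(y)\ge e^{-l\bar F(y)}$,
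\begin{equation}\label{low}
g\ge1/\bar F,\qquad h\ge1/\bar F .
\end{equation}
In particular $h\ge1$, so $h\le h_\infty\le2h$. Moreover,
\begin{equation}\label{hgrow}
h(y)\le h(x)\le e^{A(x)-A(y)}h(y),\qquad x\ge y\ge1 .
\end{equation}
Finally, let $U$ be uniform on $(0,1)$ and independent of $t$, and set $t^*=t/\sqrt U$. Then $t^*\ge t$ and
\[
\PP(t^*>y)=\E(t\wedge y)^2/y^2 .
\]
Below, $C$ denotes a positive constant that depends only on the laws of $s$ and $t$ and may change from line to line. We write $f\asymp f'$ when the ratio is bounded above and below by positive constants.

The next two propositions compare $p_n$ with $u_n$. In both, the error has the form
\[
B_n(y)=\sum_{l=0}^{n-1}\epsilon_l(y)\,p_{n-1-l}(y),
\]
where $\epsilon_l(y)$ is non-increasing in $l$ and in $y$.

\begin{proposition}\label{crit}
Assume \ref{A2}, $\mu=\E\,t<\infty$ and $\bar F(x)=O(1/x)$. Then there exists $y_0$ such that, for $y\ge y_0$ and $n\ge0$,
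\[
C^{-1}u_n(y)\le p_n(y)\le Cu_n(y)+B_n(y),\qquad \epsilon_l(y)=C\,\E[u_l(2t);\,t>y].
\]
\end{proposition}

\begin{proof}
Put $H=e^A$. The function $a$ is non-increasing and $a(x)\le C/x$ for $x\ge1$, so
\begin{equation}\label{poly}
1\le H(x)/H(y)\le(x/y)^C,\qquad x\ge y\ge1 .
\end{equation}
Since $y+m(1)n\le z_n(y)\le y+\mu n$, we have $u_n(y)\asymp H(y)/H(y+n)$. Introduce the truncated kernel
\[
(K_0f)(y)=F(y)\,\E f(y+(t\wedge y)),
\]
and let $q_n=K_0^n1$. We first show that $q_n(y)\asymp u_n(y)$, uniformly in $n$ and in large $y$.

Let $\xi=A(y+(t\wedge y))-A(y)$, so that $0\le\xi\le C(t\wedge y)/y$. Then
\[
\E\xi=\int_0^y\PP(t>v)\,a(y+v)\,dv=\bar F(y)-\Delta(y),
\]
where $\Delta(y)=\int_0^y\PP(t>v)[a(y)-a(y+v)]\,dv$. Also $\E\xi\le\log\E e^\xi\le\E\xi+C\,\PP(t^*>y)$ and $\bar F(y)^2\le C/y^2\le C\,\PP(t^*>y)$. So, when $F(y)\ge1/2$, the function $\delta=\log(K_0H/H)$ satisfies
\[
|\delta(y)|\le\Delta(y)+C\,\PP(t^*>y).
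\]
Now $\E\,t^*=2\mu<\infty$, and
\[
\sum_{j\ge1}\sup_{[j,j+1]}\Delta\le\int_0^\infty\PP(t>v)\sum_{j\ge j_v}[a(j)-a(j+\lceil v\rceil+1)]\,dv,
\]
where $j_v=\max(1,\lceil v\rceil-1)$. By telescoping, the inner sum is at most $(\lceil v\rceil+1)a(j_v)\le C$. Hence
\begin{equation}\label{dri}
\sum_{j\ge y_0}\sup_{[j,j+1]}|\delta|\to0\qquad\text{as }y_0\to\infty .
\end{equation}

Let $Y$ be the Markov chain with kernel $K_0(y,dx)H(x)/K_0H(y)$, and let $\E_y$ refer to $Y_0=y$. Then
\begin{equation}\label{tilt}
q_n(y)=H(y)\,\E_y\Big[\exp\Big(\sum_{i<n}\delta(Y_i)\Big)\Big/H(Y_n)\Big].
\end{equation}
A step of $Y$ from $y$ has a density in $[C^{-1},C]$ with respect to the law of $t\wedge y$. So the steps are non-negative and have conditional mean at most $C$. They are also at least $\kappa$ with conditional probability at least $\kappa$, for some $\kappa\in(0,1)$. The expected number of visits to any unit interval is therefore at most $C$.

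Put $S=\sum_{i\ge0}|\delta(Y_i)|$. By \eqref{dri}, we can choose an integer $y_0$ so that $\E_yS\le1/4$ for all $y\ge y_0$. We now use the argument of R.Z.~Khas'minskii (1959). Expanding $S^k$ and applying the Markov property gives $\E_yS^k\le k!\,4^{-k}$, so $\E_ye^{2S}\le2$.

By Markov's inequality, the event $\{S\le1,\ Y_n\le y+Cn\}$ has probability at least $1/2$ for suitable $C$. So \eqref{tilt} and \eqref{poly} give $q_n(y)\ge C^{-1}H(y)/H(y+n)$. In the other direction, comparison with a binomial rv shows that $Y_n\ge y+\kappa^2n/2$ except with probability at most $e^{-\kappa n/8}$. By \eqref{poly},
\[
\E_y\big[H(y+n)^2/H(Y_n)^2\big]\le C+(1+n)^{C}e^{-\kappa n/8}\le C .
\]
The Cauchy--Schwarz inequality in \eqref{tilt} then gives $q_n(y)\le CH(y)/H(y+n)$. Thus $q_n(y)\asymp u_n(y)$ for $y\ge y_0$.

Since $p_n(\cdot)$ is non-decreasing, induction on $n$ gives $p_n\ge q_n$, which proves the lower bound. For the upper bound, write
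\[
p_n-q_n=\sum_{l=0}^{n-1}K^{n-1-l}(K-K_0)q_l .
\]
For $x\ge y\ge y_0$, we have $(K-K_0)q_l(x)\le\E[q_l(x+t);\,t>x]\le\epsilon_l(y)$. The measure $K^j(y,\cdot)$ is carried by $[y,\infty)$ and has mass $p_j(y)$, so $p_n(y)-q_n(y)\le B_n(y)$.
\end{proof}

\begin{proposition}\label{sm}
Assume \ref{A2}, and let $\bar F$ be smooth. Then there exists $y_0$ such that $|p_n(y)-u_n(y)|\le B_n(y)$ for $y\ge y_0$ and $n\ge0$, where
\[
\epsilon_l(y)=C\,\E[u_{l/2}(4t^*);\,t^*>y]+C\min(\bar F(y),1/l)^2 .
\]
\end{proposition}

\begin{proof}
Let \eqref{smooth} hold on $[y_0,\infty)$, with $y_0\ge1$. We have
\[
p_n-u_n=\sum_{l=0}^{n-1}K^{n-1-l}(Ku_l-u_{l+1}).
\]
As at the end of the previous proof, it suffices to show that $|Ku_l(y)-u_{l+1}(y)|\le\epsilon_l(y)$ for $y\ge y_0$.

Write $z=z_l(y)$, $u=u_l(y)$ and $\sigma=\bar F(y)\min(l,\,y/m(y))$. Since $m(x)/x$ is non-increasing, $\log(z/y)\le l\,m(y)/y$, and hence
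\begin{equation}\label{sig}
\bar F(y)\min(1,\log(z/y))\le\sigma\,m(y)/y .
\end{equation}
Take $r=\frac12\min(l,\,y/m(y))$. Then $z_r(y)\le2y$. Since $\bar F(2y)\ge2^{-\gamma}\bar F(y)$,
\[
u=u_r(y)\,u_{l-r}(z_r(y))\le\exp(-2^{-\gamma-1}\sigma)\,u_{l/2}(2y).
\]
Therefore
\begin{equation}\label{gain}
(1+\sigma)^2u\le C\,u_{l/2}(2y).
\end{equation}

Next we bound derivatives. From $\partial_yz=m(z)/m(y)$, we get
\[
\partial_yu=Du,\qquad D=\frac{\bar F(y)-\bar F(z)}{m(y)},\qquad \partial_lu=-\bar F(z)\,u .
\]
By \eqref{smooth} and \eqref{sig}, $0\le D\le C\sigma/y$. The function $D$ is locally Lipschitz in $y$. With $\chi=m\bar F'$, we have a.e.
\[
\partial_yD=\frac{\chi(y)-\chi(z)}{m(y)^2}-D\,\frac{m'(y)}{m(y)} .
\]
By \eqref{smooth}, $|\chi(x)|+x|\chi'(x)|\le C\bar F(y)m(y)/y$ for a.e.\ $x\ge y$. So \eqref{sig} gives $|\chi(y)-\chi(z)|\le C\sigma\,m(y)^2/y^2$, and hence $|\partial_yD|\le C\sigma/y^2$. In view of \eqref{gain},
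\[
|\partial_y^2u|\le C\,u_{l/2}(2y)/y^2 .
\]
Taylor's formula on $[y,2y]$ now shows that $R=\E u_l(y+t)-u-m(y)\partial_yu$ satisfies
\begin{align*}
|R|&\le C\,\PP(t^*>y)\,u_{l/2}(4y)+\E[u_l(2t);\,t>y]\\
&\le C\,\E[u_{l/2}(4t^*);\,t^*>y].
\end{align*}

Because $m(y)\partial_yu=\bar F(y)u+\partial_lu$, we have the identity
\[
Ku_l(y)-u_{l+1}(y)=F(y)R-\bar F(y)m(y)\partial_yu-[u_{l+1}(y)-u-\partial_lu].
\]
Here $0\le m(y)\partial_yu\le\bar F(y)u$, and $\partial_l^2u=(\bar F(z)^2-\chi(z))u$. So the last two terms are together at most $C(\bar F(y)^2+m(y)^2/y^2)\,u$ in absolute value. By Jensen's inequality, $m(y)^2/y^2\le\PP(t^*>y)$. Finally, $\bar F(y)=\sigma\max(1/l,\,m(y)/y)$ for $l\ge1$. So \eqref{gain} and $u\le1$ give
\[
\bar F(y)^2u\le C\min(\bar F(y),1/l)^2+C\,\PP(t^*>y)\,u_{l/2}(2y),
\]
and this is trivial for $l=0$. Collecting the bounds proves the claim.
\end{proof}

We can now put Theorem \ref{main} in explicit form.

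\begin{theorem}\label{marg}
Assume \ref{A2} and one of \ref{R1}, \ref{R2}, \ref{R3}.
\begin{enumerate}[label=\alph*)]
\item $X$ is transient if $J<\infty$, and Harris recurrent if $J=\infty$.
\item Suppose that $J<\infty$ and that $1\le b_n\nearrow\infty$. Define $\zeta_n$ by $\int_{b_n}^{\zeta_n}dx/m(x)=n$. Then $\PP(X_n\le b_n\text{ i.o.})$ is $1$ or $0$ according as
\begin{equation}\label{explicit}
\sum_{n=1}^\infty e^{-A(\zeta_n)}\Big(\int_{b_n}^{\zeta_n}e^{-A(x)}\frac{dx}{m(x)}\Big)^{-1}
\end{equation}
diverges or converges.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary \ref{class}, $X$ is either transient or Harris recurrent. Since $g(y)=1+F(y)\,\E g(y+t)$ and $g$ is non-decreasing,
\begin{equation}\label{Eg}
\text{transience implies }\ \E\,g(1+t)<\infty .
\end{equation}

Suppose first that \ref{R1} holds and $\E\,t=\infty$. For any $x,y>0$,
\[
\E[t/m(t);\,t>y]\ge\E[t\wedge x;\,t>y]/m(x)\ge1-y/m(x).
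\]
Letting $x\to\infty$ shows that the left side is at least $1$ for every $y$, so $\E[t/m(t)]=\infty$. By \ref{R1}, $\E[1/\bar F(1+t)]=\infty$. Then \eqref{low} and \eqref{Eg} show that $J=\infty$ and that $X$ is recurrent, as claimed.

From now on we therefore take $\E\,t<\infty$ under \ref{R1}, and use Proposition \ref{crit}. Under \ref{R2} or \ref{R3} we use Proposition \ref{sm}. In every case, for $y\ge y_0$,
\begin{equation}\label{both}
p_n(y)\le Cu_n(y)+B_n(y),\qquad u_n(y)\le Cp_n(y)+B_n(y).
\end{equation}
Put $\eta(y)=\sum_{l\ge0}\epsilon_l(y)$. In the setting of Proposition \ref{sm},
\begin{equation}\label{etan}
\sum_{l=0}^n\epsilon_l(y)\le C\,\E[h_n(4t^*);\,t^*>y]+C\bar F(y).
\end{equation}

{\it Step 1: if $J<\infty$, then $\eta(y)\to0$ as $y\to\infty$.} Under \ref{R1}, \eqref{hgrow} and \eqref{poly} give $h(2x)\le Ch(x)$, so $\eta(y)\le C\,\E[h(1+t);\,t>y]\to0$. In the other two cases, by \eqref{etan}, it is enough to prove that
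\begin{equation}\label{Jstar}
\E[h(4t^*);\,t^*>1]<\infty .
\end{equation}

Under \ref{R3}, $\PP(4t^*>x)\le16\,\PP(t^*>x)\le C\,\PP(t>x)$ for all $x>0$. Hence, for every non-decreasing $\psi\ge0$ on $[1,\infty)$,
\begin{equation}\label{psi}
\E[\psi(4t^*);\,t^*>1]\le C\,\E\,\psi(1+t).
\end{equation}
Taking $\psi=h$ gives \eqref{Jstar}.

Under \ref{R2}, put $c(y)=y\bar F(y)/m(y)$ and choose $c_1$ with $1<c_1<\liminf c$. For large $y$ and $x\ge2y$,
\[
A(x)-A(y)\ge2^{-\gamma-1}c(y)+c_1\log(x/(2y)).
\]
Split the integral defining $h(y)$ at $2y$, and use $dx/m(x)\le dA(x)/\bar F(2y)$ on $[y,2y]$. For large $y$, this gives
\begin{equation}\label{hR2}
h(y)\le\frac1{\bar F(2y)}+C\exp(-2^{-\gamma-1}c(y))\,\frac{c(y)}{\bar F(y)}\le\frac C{\bar F(y)} .
\end{equation}
By monotonicity, $h\le C/\bar F$ on all of $[1,\infty)$. Moreover, $1/\bar F(4t^*)\le CU^{-\theta/2}/\bar F(1+t)$ and $\E\,U^{-\theta/2}<\infty$. Since $\E[1/\bar F(1+t)]\le J$ by \eqref{low}, we obtain \eqref{Jstar}.

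{\it Step 2: if $J<\infty$, then $X$ is transient.} Summing \eqref{both} over $n$ gives $g_n\le Ch_n+\eta g_n$ and $h_n\le(C+\eta)g_n$. By Step 1,
\begin{equation}\label{gh}
g_n(y)\asymp h_n(y)\quad\text{uniformly in $n$ and in large $y$.}
\end{equation}
By \eqref{hgrow}, $J<\infty$ forces $h$ to be finite everywhere. So $g$ is finite everywhere.

{\it Step 3: if $X$ is transient, then $J<\infty$.} By \eqref{Eg}, it suffices to show that $h\le Cg$ on a half-line. Under \ref{R1}, this follows from the lower bound in Proposition \ref{crit}. Under \ref{R2}, it follows from \eqref{hR2} and \eqref{low}; the proof of \eqref{hR2} did not use $J<\infty$. Under \ref{R3}, fix $y\ge y_0$ and put $Q_n=\sup_{x\ge y}h_n(x)/g_n(x)$, which is at most $n+1$. Proposition \ref{sm} and \eqref{etan} give
\[
Q_n\le1+\sum_{l=0}^n\epsilon_l(y)\le C+C\,Q_n\,\E[g(4t^*);\,t^*>y].
\]
By \eqref{psi} and \eqref{Eg}, the coefficient of $Q_n$ on the right is at most $1/2$ when $y$ is large. Then $\sup_nQ_n<\infty$. This completes the proof of a).

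{\it Step 4: proof of b).} Choose $N$ so that $b_N\ge y_0$, $F(b_N)>0$ and $\eta=\eta(b_N)\le1/(2e)$. Write $\epsilon_l=\epsilon_l(b_N)$, recall the notation \eqref{vf}, and put
\[
\hat v_n=\frac{u_n(b_n)}{g_n(b_n)},\qquad r_n=\sum_{l=1}^n\epsilon_{l-1}f_n(n-l).
\]
By \eqref{both}, for $n\ge N$,
\begin{equation}\label{vv}
v_n\le C\hat v_n+r_n,\qquad\hat v_n\le Cv_n+r_n .
\end{equation}
We bound $\sum_{n=N}^Mr_n$ by dividing the pairs $(n,l)$ into three classes.
\begin{enumerate}[label=(\roman*)]
\item $l>n/2$. For fixed $n$, these terms sum to at most $\epsilon_{\lfloor n/2\rfloor}$. Their total is at most $2\eta$.
\item $l\lambda_{n-l}(b_n)\le1$. By \eqref{fwd}, $f_n(n-l)\le e\,v_n$. Their total is at most $e\eta\sum_{n=N}^Mv_n$.
\item $j=n-l\ge l$ and $l\lambda_j(b_n)>1$. By \eqref{bwd}, $f_n(j)\le e^{-j/(2l)}/l$. For fixed $l$, the sum of this bound over $j\ge1$ is at most $2$. Their total is at most $2\eta$.
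\end{enumerate}
Thus $\sum_{n=N}^Mr_n\le4\eta+\frac12\sum_{n=N}^Mv_n$. By \eqref{vv}, $\sum v_n$ and $\sum\hat v_n$ converge or diverge together.

For $n\ge1$, $h_n(y)\asymp\int_0^nu_l(y)\,dl$, because the two differ by at most $1$ and the integral is at least $1/e$. So \eqref{gh} shows that, for large $n$,
\[
\hat v_n\asymp u_n(b_n)\Big/\int_0^nu_l(b_n)\,dl .
\]
The right side is the $n$'th term of \eqref{explicit}, and Theorem \ref{main} finishes the proof.
\end{proof}

We illustrate Theorem \ref{marg} in four regimes. The formulas for $\bar F(x)$ and $b_n$ are meant for large $x$ and $n$. We write $\log_2=\log\log$ and $\log_3=\log\log\log$.

\begin{example}
Let $\bar F(x)=d\,x^{-\alpha}$, with $0<\alpha<1$. If $\E\,t^\alpha=\infty$, then $X$ is recurrent by \eqref{low} and \eqref{Eg}. If $\E\,t^\alpha<\infty$, then $m(x)=o(x^{1-\alpha})$, so \ref{R2} holds, and $X$ is transient by \eqref{hR2}.

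Suppose further that $\E\,t^\beta<\infty$ for some $\beta\in(\alpha,1]$, and take
\[
b_n=\Big(\frac{dn}{\log_2n+q\log_3n}\Big)^{1/\alpha}.
\]
Then $\log(\zeta_n/b_n)\le Cnb_n^{-\beta}$ decays like a power of $n$, so $u_l(b_n)\asymp\exp(-l\bar F(b_n))$ for $l\le n$. The $n$'th term of \eqref{explicit} is of order $1/(n\log n\,(\log_2n)^{q-1})$. Hence $X_n\le b_n$ i.o.\ exactly when $q\le2$, as for the partial maxima of the service times.
\end{example}

\begin{example}\label{pareto}
Let $\bar F(x)=d/x$ and $\E\,t\log(1+t)<\infty$, and put $\mu=\E\,t$ and $\kappa=d/\mu$. Then \ref{R1} holds. Since $\int_1^\infty(\mu-m(x))\,dx/x<\infty$, we have $A(x)=\kappa\log x+O(1)$. So $X$ is transient exactly when $\kappa>1$. In that case, for non-decreasing $b_n\to\infty$ with $b_n\le n$,
\[
X_n\le b_n\text{ i.o.\ a.s.}\iff\sum_n\frac1n\Big(\frac{b_n}n\Big)^{\kappa-1}=\infty .
\]
For instance, $X_n\le n/(\log n)^r$ i.o.\ exactly when $r\le1/(\kappa-1)$.
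\end{example}

\begin{example}\label{edge}
With $t$ as in Example \ref{pareto}, let $\bar F(x)=\mu x^{-1}(1+q/\log x)$. Now $e^{-A(x)}\asymp x^{-1}(\log x)^{-q}$. If $q\le1$, then $h=\infty$ and $X$ is recurrent. If $q>1$, then $h(y)\asymp y\log y$ and $X$ is transient. For $q>1$ and $b_n\le\sqrt n$, the $n$'th term of \eqref{explicit} is of order $(\log b_n)^{q-1}/(n(\log n)^q)$. Hence
\[
X_n\le\exp\big(\log n/(\log_2n)^r\big)\text{ i.o.\ a.s.}\iff r\le1/(q-1).
\]
This queue is transient, yet $\liminf\log X_n/\log n=0$ a.s.
\end{example}

\begin{example}
Let $\PP(t>x)\sim1/(x\log x)$ and $\bar F(x)=d(\log_2x)^2/x$, so that both means are infinite. Here $m(x)\sim\log_2x$ and \ref{R2} holds. Also $\E[1/\bar F(1+t)]<\infty$, so $J<\infty$ by \eqref{hR2}. For $b_n=r\,n\log_2n$, we have $\zeta_n\sim(1+r)n\log_2n$ and
\[
A(\zeta_n)-A(b_n)\sim d\log(1+1/r)\log_2n,\qquad\int_0^nu_l(b_n)\,dl\asymp\frac1{\bar F(b_n)} .
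\]
The $n$'th term of \eqref{explicit} is thus $n^{-1}(\log n)^{-d\log(1+1/r)+o(1)}$, and
\[
\liminf_{n\to\infty}\frac{X_n}{n\log\log n}=\frac1{e^{1/d}-1}\quad\text{a.s.}
\]
For the partial maxima of the service times, the corresponding constant is $d$, which is strictly larger.
\end{example}

In Examples \ref{pareto} and \ref{edge}, $\E\,s=\infty$ and $\E\,t<\infty$. By the strong law of large numbers, the waiting time $W_n$ in the $GI/GI/1$ queue with the same input satisfies $W_n/n\to\infty$ a.s., for all values of the parameters. The infinite server queue has $\liminf X_n/n=0$ a.s.\ in both examples, even when it is transient.

\begin{remark}
Theorem \ref{main} applies to all laws, but Theorem \ref{marg} does not. For example, it leaves out non-smooth service time tails for which $x\bar F(x)/m(x)$ is unbounded. We have not reduced \eqref{series} to an explicit integral in that case.
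\end{remark}

\end{document}
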